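\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An optimal memory gradient method with common descent\\ for smooth convex multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A descent method for multiobjective optimization evaluates derivatives only at its iterates and decreases every objective at every step. We show that memory lets such a method attain the optimal first-order complexity for any number of convex objectives whose gradients have a known Lipschitz constant $L$. The method stores one past direction and follows each line search by one correction, computed from function values and the current Jacobian. After $\nu$ evaluations of the objective vector and its Jacobian, line searches included, the standard merit function is $O(LR^2/\nu^2)$, provided that the initial level set has diameter at most $R$. For strongly convex objectives with condition number $\kappa$, relative accuracy $\varepsilon$ costs $O(\sqrt\kappa\log(1/\varepsilon))$ evaluations. Neither $R$ nor $\kappa$ has to be known. If the steps must also satisfy the angle condition and the Armijo inequality with a prescribed constant $c\le 1/32$, the bounds become $O(LR^2(\nu^{-2}+c\nu^{-3/2}))$ and $O((\sqrt\kappa+(c\kappa)^{2/3})\log(1/\varepsilon))$. The implied constants are absolute. In particular, they do not depend on the number of objectives or on the size of their gradients.
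\end{abstract}

\section{Introduction}

In a multiobjective optimization problem (MOP), several functions $F_1,\dots,F_m$ are to be minimized together, and the aim is a Pareto optimal point. Descent methods approach such a point without fixing weights in advance. Their prototype is the steepest descent method of Fliege and Svaiter \cite{FS}, which evaluates the Jacobian at $x^k$, computes a direction $v(x^k)$ along which all objectives decrease, and searches along it. By a \emph{descent method} we mean any method with the following two properties: derivatives are evaluated only at the iterates, and every iterate improves on its predecessor in every objective. Function values may be evaluated at trial points.

Steepest descent has the rate $O(1/k)$ on smooth convex MOPs, and it takes $O(\kappa\log(1/\varepsilon))$ iterations on strongly convex ones \cite{FVV}; see \cite{Jiang} for a recent adaptive version. Many authors have tried to do better by reusing earlier directions. Lucambio P\'erez and Prudente \cite{LP} extended the nonlinear conjugate gradient methods to MOPs, and subspace variants are studied in \cite{CTY,HL}. Chen, Yang and Zhao \cite{CYZ} asked whether information from several past iterations improves the performance further. Following the scalar methods of \cite{CL,NaY}, they proposed the memory gradient direction
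\begin{equation}\label{mmg}
d^k=\gamma_kv(x^k)+\sum_{j=1}^{\min\{k,N\}}\beta_{kj}d^{k-j}.
\end{equation}
Their rate analysis uses three safeguards: a sufficient descent condition, a bound on $\|d^k\|/\|v(x^k)\|$, and the Armijo rule. Their experiments favor memory, but the rates they give are no better than those of steepest descent, and the choice of $N$ is left open. As far as we know, none of the published multiobjective descent methods has been shown to improve on the order of the steepest descent bounds for general smooth convex problems.

Nesterov's rates are available for MOPs if the descent property is given up. The accelerated methods in \cite{TFY,SP,LTY} evaluate gradients at extrapolated points, where the objectives may increase. The same is true of the variant in \cite{NFY}, which imposes a form of monotonicity on the reported points. In scalar optimization, acceleration can be reconciled with descent by searching along a line or over a small subspace; see \cite{NGGD,KDG} and the work of Nemirovski described there. For MOPs this idea meets an obstacle. A line search has to stop when a single objective rises too much. If that objective has a large gradient, the failure says very little about how the direction should change, and a different objective may stop the next search.

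The goal of this paper is to remove this obstacle and so to answer the question of \cite{CYZ} for smooth convex problems. We construct a descent method with a parameter $c\in[0,1/32]$ whose steps satisfy
\begin{equation}\label{strong}
F_i(x^k)-F_i(x^{k+1})\ \ge\ \max\Big\{\frac{\|v(x^k)\|^2}{181L},\ c\,\|v(x^k)\|\,\|x^{k+1}-x^k\|\Big\},\qquad i=1,\dots,m.
\end{equation}
Here $L$ is a known Lipschitz constant of the gradients. For $c>0$, inequality \eqref{strong} implies all three safeguards above. Let $u$ be the merit function of \cite{TFYm}, and let $\nu_k$ count all evaluations of $F$ and of its Jacobian that are used to produce $x^k$. We prove that, with an absolute constant $C$,
\begin{equation}\label{rates}
u(x^k)\le CLR^2\Big(\frac1{\nu_k^2}+\frac c{\nu_k^{3/2}}\Big)
\qquad\text{and}\qquad
u(x^k)\le Cu(x^0)\exp\Big(-\frac{\nu_k}{C(\sqrt\kappa+(c\kappa)^{2/3})}\Big).
\end{equation}
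The first bound is for convex problems whose initial level set has diameter at most $R$, and the second is for strongly convex problems. For $c=0$, no deterministic first-order method has a better order in unrestricted dimension, even for one objective. Thus common descent costs only a constant factor in evaluations, however many objectives there are. For fixed $c>0$, memory still improves $1/k$ to $1/k^{3/2}$ and $\kappa$ to $\kappa^{2/3}$. The memory length is chosen by the method itself.

The method departs from \eqref{mmg} in two ways, and both use classical devices. First, the weights of the gradients are chosen together with the coefficient of the old direction. The subproblem for this is the aggregation step of conjugate subgradient and bundle methods \cite{Wolfe,K83,K85}. Second, a trial point is moved off the search line by a correction, in the spirit of the second-order corrections of \cite{Fl}. The correction repairs the objectives with large gradients. The search then stops early only if a convex combination with a controlled gradient has lost its slope, and this always improves the memory. The main estimates are Lemma \ref{corr}, which makes this precise, and Lemma \ref{geom}, which is used to charge a long search to the progress made at that step and the following ones.

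Section 2 fixes the notation and the assumptions. Section 3 states the method and proves its descent properties. Section 4 analyzes the memory and the cost of the searches, and proves global convergence. Section 5 establishes the rates, and Section 6 concludes.

\section{Preliminaries}

We write $\langle m\rangle=\{1,\dots,m\}$ and $e=(1,\dots,1)^\top\in\R^m$. The unit simplex of $\R^m$ is $\varLambda^m$, the norm is Euclidean, and $\preceq$ is the componentwise order. The letter $C$ denotes positive absolute constants that may change from line to line. The problem is
\begin{equation}\label{mop}
\min_{x\in\R^n}\ F(x)=(F_1(x),\dots,F_m(x))^\top .
\end{equation}
For $\lambda\in\varLambda^m$ put $F_\lambda=\sum_i\lambda_iF_i$. One \emph{evaluation} returns either the vector $F(x)$ or the Jacobian $JF(x)$. Define
\[
\psi(x,d)=\max_{i\in\langle m\rangle}\ip{\nabla F_i(x)}d,\qquad
v(x)=\mathop{\rm argmin}_{d\in\R^n}\ \psi(x,d)+\tfrac12\|d\|^2 .
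\]
A point $x$ is \emph{Pareto critical} if $\psi(x,d)\ge0$ for all $d$. It is \emph{Pareto optimal} if $F(z)\preceq F(x)$ implies $F(z)=F(x)$, and \emph{weakly Pareto optimal} if no point is strictly better in every objective. Accuracy is measured by the merit function \cite{TFYm}
\begin{equation}\label{merit}
u(x)=\sup_{z\in\R^n}\ \min_{i\in\langle m\rangle}\big(F_i(x)-F_i(z)\big).
\end{equation}
It is nonnegative and vanishes exactly at the weakly Pareto optimal points. For $m=1$ it is the usual optimality gap.

Let $\mathcal L=\{x:F(x)\preceq F(x^0)\}$. Assumption (A1) below is in force throughout the paper. The other two are used only where stated.
\begin{description}
\item[(A1)] Each $F_i$ is convex and differentiable, and $\nabla F_i$ is $L$-Lipschitz on $\R^n$.
\item[(A2)] For each $x\in\mathcal L$, the supremum in \eqref{merit} is attained at a point $z$ with $\|z-x\|\le R$.
\item[(A3)] Each $F_i$ is $\mu$-strongly convex with $\mu>0$. We write $\kappa=L/\mu$.
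\end{description}
If $\mathcal L$ is bounded, then (A2) holds with $R=\operatorname{diam}\mathcal L$.

\begin{proposition}[{\cite[Theorem 2.1.5]{Nes}}]\label{smooth}
For $f=F_\lambda$ with $\lambda\in\varLambda^m$, and for all $x,y\in\R^n$,
\[
\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\ip{\nabla f(x)}{y-x}\le\frac L2\|y-x\|^2 .
\]
\end{proposition}

\begin{proposition}[\cite{FS}]\label{vprop}
The vector $-v(x)$ is the element of least norm in $\{\nabla F_\lambda(x):\lambda\in\varLambda^m\}$. Hence $\psi(x,v(x))=-\|v(x)\|^2$ and $\psi(x,d)\ge-\|v(x)\|\|d\|$ for all $d$. The map $v$ is continuous and vanishes exactly at the Pareto critical points.
\end{proposition}

\begin{proposition}\label{uprop}
The following statements hold.
\begin{enumerate}[\rm(i)]
\item If $F(y)\preceq F(x)-\delta e$, then $u(y)\le u(x)-\delta$.
\item $F(x+v(x)/L)\preceq F(x)-\frac{\|v(x)\|^2}{2L}e$, and so $\|v(x)\|^2\le2Lu(x)$.
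\item Under {\rm(A2)}, $\|v(x)\|\le2LR$ on $\mathcal L$.
\item Under {\rm(A3)}, the maximizer $z$ in \eqref{merit} satisfies $\|z-x\|^2\le2u(x)/\mu$. In particular, {\rm(A2)} holds with $R^2=2u(x^0)/\mu$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) is immediate, and (ii) follows from the two preceding propositions. If $z$ is as in (A2), convexity gives $u(x)\le-\psi(x,z-x)\le R\|v(x)\|$, which together with (ii) proves (iii). For (iv), the function maximized in \eqref{merit} is $\mu$-strongly concave and vanishes at $z=x$.
\end{proof}

\section{Corrected memory gradient method}

Call a pair $(d,E)\in\R^n\times\R$ a \emph{certificate} at $x$ if
\begin{equation}\label{cert}
\min_{i\in\langle m\rangle}\big(F_i(x)-F_i(z)\big)\le\ip d{z-x}+E\qquad\text{for all }z\in\R^n .
\end{equation}
Taking $z=x$ shows that $E\ge0$. The memory of the method is one such pair. The integer $N_k$ plays the role of the memory length, and we put
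\[
T(N)=N+c^2N^2 .
\]

\medskip\noindent\textbf{CMG algorithm.}
\begin{description}
\item[Step 0] Choose $x^0\in\R^n$ and $c\in[0,1/32]$. Set $N_0=1$, $d^{-1}=v(x^0)$, $\widehat E_0=0$ and $k=0$.
\item[Step 1] If $v(x^k)=0$, stop.
\item[Step 2] Put $r_k=44N_k^2/L$. Let $(d^k,E_k)$ minimize $\frac12\|d\|^2+E/r_k$ over
\[
\mathcal C_k=\operatorname{conv}\big\{(d^{k-1},\widehat E_k),\ (-\nabla F_1(x^k),0),\ \dots,\ (-\nabla F_m(x^k),0)\big\}.
\]
Let $P_k$ be the minimal value, and put $h_k=\|d^k\|^2+E_k/r_k$.
\item[Step 3] If $8c\|v(x^k)\|\|d^k\|>h_k$, take the \emph{safeguard step} $x^{k+1}=x^k+v(x^k)/L$. Otherwise compute $t_k$ and $w^k$ by the stepsize strategy below, and take the \emph{memory step} $x^{k+1}=x^k+t_kd^k+w^k$.
\item[Step 4] Put $\delta_k=\min_i(F_i(x^k)-F_i(x^{k+1}))$ and $\widehat E_{k+1}=E_k-\delta_k+\ip{d^k}{x^{k+1}-x^k}$. Choose $N_{k+1}$ by the memory strategy below, increase $k$ by one, and go to Step 1.
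\end{description}

Step 2 is a quadratic program over $\varLambda^{m+1}$. It produces a direction of the form $d^k=\beta_kd^{k-1}-(1-\beta_k)\nabla F_\lambda(x^k)$ with $\beta_k\in[0,1]$ and $\lambda\in\varLambda^m$. For $c=0$ there are no safeguard steps.

\medskip\noindent\textbf{Stepsize strategy.}
Write $x=x^k$, $d=d^k$, $h=h_k$ and $\tau=N_k/L$. For $t\ge0$ and $\lambda\in\varLambda^m$, define
\begin{gather*}
D_\lambda(t)=F_\lambda(x)-F_\lambda(x+td),\qquad Q_\lambda(t)=2D_\lambda(t/2)-D_\lambda(t),\\
a_\lambda(t)=D_\lambda(t)-\tfrac12Q_\lambda(t)=\tfrac32D_\lambda(t)-D_\lambda(t/2).
\end{gather*}
These quantities are linear in $\lambda$, and a subscript $i$ refers to $F_i$. A \emph{trial} at $t$ evaluates $F(x+td)$ and $F(x+td/2)$ and solves the quadratic program
\begin{equation}\label{sigma}
\sigma(t)=\min_{\lambda\in\varLambda^m}\Big\{a_\lambda(t)+\frac{\|\nabla F_\lambda(x)+d\|^2}{26L}\Big\}.
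\end{equation}
With a minimizer $\lambda(t)$, the correction is $w(t)=-(\nabla F_{\lambda(t)}(x)+d)/(13L)$.

If $\sigma(\tau)\ge h\tau/2$, accept $t_k=\tau$ and call the step \emph{full}. Otherwise start from the bracket $[t_-,t_+]=[0,\tau]$ and try its midpoint $t$. If $\sigma(t)<ht/2$, replace $t_+$ by $t$. If $\sigma(t)>3ht/4$, replace $t_-$ by $t$. Repeat until
\begin{equation}\label{short}
\tfrac12ht\le\sigma(t)\le\tfrac34ht ,
\end{equation}
then accept $t_k=t$ and call the step \emph{short}. In both cases $w^k=w(t_k)$.

\medskip\noindent\textbf{Memory strategy.}
The iterations are grouped into \emph{stages}. Iteration $0$ opens a stage. Iteration $k\ge1$ opens a new stage if $N_k>N_{k-1}$, or if $P_k$ is at most half of its value at the opening of the current stage. At the end of iteration $k$, set $N_{k+1}=2N_k$ if the stage of $k$ contains at least $704\,T(N_k)$ full steps. Otherwise set $N_{k+1}=N_k$.

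\medskip
If the algorithm stops, its last point has $u=0$ by convexity. The lemmas below concern iterations with $v(x^k)\ne0$. The first one shows that the memory remains valid and that $d^k$ is a descent direction.

\begin{lemma}\label{basic}
Every element of $\mathcal C_k$ is a certificate at $x^k$. Moreover,
\begin{equation}\label{dk}
0<P_k\le\tfrac12\|v(x^k)\|^2,\qquad \max\{P_k,\|d^k\|^2\}\le h_k\le2P_k,\qquad\psi(x^k,d^k)\le-h_k ,
\end{equation}
and
\begin{equation}\label{sc}
\tfrac12\|d-d^k\|^2\le\tfrac12\|d\|^2+E/r_k-P_k\qquad\text{for all }(d,E)\in\mathcal C_k .
\end{equation}
\end{lemma}

\begin{proof}
The certificates at $x$ form a convex set, which contains each $(-\nabla F_i(x),0)$ by convexity, and hence $(v(x),0)$. If $(d^k,E_k)$ is a certificate at $x^k$, then for all $z$,
\[
\min_i(F_i(x^{k+1})-F_i(z))\le-\delta_k+\ip{d^k}{z-x^k}+E_k=\ip{d^k}{z-x^{k+1}}+\widehat E_{k+1}.
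\]
The first claim follows by induction. Since $(v(x^k),0)\in\mathcal C_k$, we have $P_k\le\frac12\|v(x^k)\|^2$. If $P_k=0$, then $(0,0)$ is a certificate, so $u(x^k)=0$ and $v(x^k)=0$, which was excluded. The bounds on $h_k$ follow from $E_k\ge0$. Finally, optimality in Step 2 means that
\[
\ip{d^k}{d-d^k}+(E-E_k)/r_k\ge0\qquad\text{for all }(d,E)\in\mathcal C_k .
\]
This is \eqref{sc}. For $(d,E)=(-\nabla F_i(x^k),0)$ it gives $\ip{\nabla F_i(x^k)}{d^k}\le-h_k$.
\end{proof}

The next lemma explains the correction. The single number $\sigma(t)$ controls the decrease of \emph{all} objectives from below, and the remaining slope of \emph{one} convex combination from above.

\begin{lemma}\label{corr}
For every $\lambda\in\varLambda^m$ and $t\ge0$,
\begin{equation}\label{change}
\|\nabla F_\lambda(x+td)-\nabla F_\lambda(x)\|^2\le4LQ_\lambda(t).
\end{equation}
Now let $t>0$, $\lambda=\lambda(t)$, $w=w(t)$ and $y=x+td+w$. Then
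\begin{align}
F_i(x)-F_i(y)&\ge\sigma(t)+\ip dw+4L\|w\|^2\qquad(i\in\langle m\rangle),\label{all}\\
-t\ip{\nabla F_\lambda(y)}d&\le\sigma(t)-\frac{\|\nabla F_\lambda(y)+d\|^2}{44L}.\label{one}
\end{align}
\end{lemma}

\begin{proof}
Put $p=x+td/2$ and $y_0=x+td$. Apply the left inequality of Proposition \ref{smooth} with base point $p$ to $x$ and to $y_0$, and add. The linear terms cancel, so
\[
2LQ_\lambda(t)\ge\|\nabla F_\lambda(x)-\nabla F_\lambda(p)\|^2+\|\nabla F_\lambda(y_0)-\nabla F_\lambda(p)\|^2 .
\]
This implies \eqref{change}.

Now let $\lambda=\lambda(t)$. Then $\sigma(t)=a_\lambda(t)+\frac{13}2L\|w\|^2$, and the optimality condition for \eqref{sigma} reads
\begin{equation}\label{kkt}
a_i(t)-\ip{\nabla F_i(x)+d}w\ge\sigma(t)+\tfrac{13}2L\|w\|^2\qquad(i\in\langle m\rangle).
\end{equation}
By Proposition \ref{smooth} and \eqref{change},
\begin{align*}
F_i(y)&\le F_i(y_0)+\ip{\nabla F_i(x)}w+2\sqrt{LQ_i(t)}\,\|w\|+\tfrac L2\|w\|^2\\
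&\le F_i(y_0)+\ip{\nabla F_i(x)}w+\tfrac12Q_i(t)+\tfrac52L\|w\|^2 .
\end{align*}
Thus $F_i(x)-F_i(y)\ge a_i(t)-\ip{\nabla F_i(x)}w-\frac52L\|w\|^2$, and \eqref{kkt} yields \eqref{all}.

For $f=F_\lambda$, Proposition \ref{smooth} with base point $y$ gives
\[
f(p)\ge f(y)-\ip{\nabla f(y)}{td/2+w},\qquad f(y_0)\le f(y)-\ip{\nabla f(y)}w+\tfrac L2\|w\|^2 .
\]
Subtracting, and using $2(f(p)-f(y_0))=D_\lambda(t)-Q_\lambda(t)$, we obtain
\[
-t\ip{\nabla f(y)}d\le D_\lambda(t)-Q_\lambda(t)+L\|w\|^2=\sigma(t)-\Big(\tfrac12Q_\lambda(t)+\tfrac{11}2L\|w\|^2\Big).
\]
On the other hand, $\|\nabla f(x)+d\|=13L\|w\|$. Hence, by \eqref{change}, (A1) and the Cauchy--Schwarz inequality,
\[
\|\nabla f(y)+d\|^2\le\Big(2\sqrt{LQ_\lambda(t)}+14L\|w\|\Big)^2\le\Big(8+\tfrac{392}{11}\Big)L\Big(\tfrac12Q_\lambda(t)+\tfrac{11}2L\|w\|^2\Big).
\]
Since $8+392/11<44$, inequality \eqref{one} follows.
\end{proof}

\begin{lemma}\label{term}
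The stepsize strategy ends after at most $2+\log_2(9N_k)$ trials, and $1/(3L)\le t_k\le N_k/L$.
\end{lemma}

\begin{proof}
Let $b=-\ip{\nabla F_\lambda(x)}d$, so that $b\ge h$ by \eqref{dk}. We have $D_\lambda(t)\ge tb-Lt^2h/2$ and $D_\lambda(t/2)\le tb/2$. Therefore, for every $\lambda$,
\begin{equation}\label{low}
a_\lambda(t)\ge ht\big(1-\tfrac34Lt\big),\qquad\text{and so}\qquad\sigma(t)\ge ht\big(1-\tfrac34Lt\big).
\end{equation}
In particular, \eqref{short} forces $t\ge1/(3L)$.

It remains to show that every bracket has length $\ell=t_+-t_->1/(9L)$. We always have $\sigma(t_+)<ht_+/2$. If $t_-=0$, then \eqref{low} gives $\ell>2/(3L)$. Otherwise $\sigma(t_-)>3ht_-/4$, and $t_+\le2t_-$ because $t_-$ is a multiple of $\ell$. Let $\lambda=\lambda(t_+)$ and $G=\sigma(t_+)-a_\lambda(t_+)$. By \eqref{low}, $0\le G\le\frac34Lht_+^2$. The function
\[
D_\lambda(t)/t=-\int_0^1\ip{\nabla F_\lambda(x+\theta td)}d\,d\theta
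\]
is nonincreasing and $(Lh/2)$-Lipschitz. Since $\sigma(t_-)\le a_\lambda(t_-)+G$, we get
\[
\frac h4<\frac{\sigma(t_-)}{t_-}-\frac{\sigma(t_+)}{t_+}\le\frac34Lh\ell+\frac{G\ell}{t_-t_+}\le\frac94Lh\ell .\qedhere
\]
\end{proof}

\begin{theorem}\label{descent}
Under {\rm(A1)}, every step of the CMG algorithm satisfies \eqref{strong}. Every memory step also satisfies $\delta_k\ge t_kh_k/4$.
\end{theorem}

\begin{proof}
For a safeguard step, \eqref{strong} follows from Proposition \ref{uprop}(ii). Consider a memory step and drop the index $k$. Since $t\ge1/(3L)$, we have $|\ip dw|\le th/4+3L\|w\|^2$. So \eqref{all} and $\sigma(t)\ge th/2$ give
\[
\delta\ge\tfrac14th+L\|w\|^2\ge\frac h{12L}+L\|w\|^2 .
\]
By Proposition \ref{vprop}, $\|v(x)\|\le\|\nabla F_{\lambda(t)}(x)\|\le\sqrt h+13L\|w\|$. The Cauchy--Schwarz inequality now gives $\|v(x)\|^2\le(12+169)L\delta$. Finally, by the test in Step 3,
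\[
c\|v(x)\|\,\|td+w\|\le\frac{th}8+\frac1{32}\sqrt{181L\delta}\,\sqrt{\delta/L}\le\delta .\qedhere
\]
\end{proof}

\begin{remark}\label{safe}
Let $s^k=x^{k+1}-x^k$. By convexity, $\psi(x^k,s^k)\le-\delta_k$. Together with Proposition \ref{vprop}, inequality \eqref{strong} therefore implies the angle condition and the Armijo inequality
\[
\psi(x^k,s^k)\le-c\|v(x^k)\|\|s^k\|,\qquad F(x^k+s^k)\preceq F(x^k)+c\,\psi(x^k,s^k)e .
\]
So each step is an Armijo step along a direction $p^k$ with $\|p^k\|=\|v(x^k)\|$ and $\psi(x^k,p^k)\le c\,\psi(x^k,v(x^k))$. For $c>0$ these are the safeguards used in \cite{CYZ}; see \cite{LLLS} for their role in scalar momentum methods. The second bound in \eqref{strong} is the multiobjective form of the descent condition in \cite{AMA}.
\end{remark}

\section{Convergence analysis}

A full step decreases all objectives by a large amount. We now show that it does not damage the certificate, and that every other step improves it.

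\begin{lemma}\label{pot}
For a memory step, $\widehat E_{k+1}\le E_k+t_kh_k$ and
\begin{equation}\label{pw}
P_{k+1}\le P_k-2L\|w^k\|^2/r_k .
\end{equation}
For a short step,
\begin{equation}\label{ps}
P_{k+1}\le P_k-\frac{h_k}{176Lt_k}\le\Big(1-\frac1{176N_k}\Big)P_k .
\end{equation}
For a safeguard step, $\widehat E_{k+1}\le E_k$ and
\begin{equation}\label{pg}
P_{k+1}\le P_k-\frac{\|v(x^k)\|^2}{4Lr_k}\le\Big(1-\frac1{11264\,c^2N_k^2}\Big)P_k .
\end{equation}
In particular, $\{P_k\}$ is nonincreasing.
\end{lemma}

\begin{proof}
Drop the index $k$. Since $r_{k+1}\ge r$, we have $P_{k+1}\le\frac12\|d'\|^2+E'/r$ for every $(d',E')\in\mathcal C_{k+1}$.

Consider a memory step. Put $\phi=\sigma(t)/t\ge h/2$ and $q=\nabla F_{\lambda(t)}(x^{k+1})+d$. By \eqref{all} and $\|d\|^2\le h$,
\begin{equation}\label{Ehat}
\widehat E_{k+1}\le E+t(h-\phi)-4L\|w\|^2 .
\end{equation}
Let $0\le\eta\le1/(22Lt)$, so that $\eta\le3/22$. The pair $(d-\eta q,(1-\eta)\widehat E_{k+1})$ belongs to $\mathcal C_{k+1}$. By \eqref{one},
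\[
\tfrac12\|d-\eta q\|^2\le\tfrac12\|d\|^2+\eta(\phi-\|d\|^2)-\frac{\eta\|q\|^2}{44Lt}+\frac{\eta^2\|q\|^2}2
\le\tfrac12\|d\|^2+\eta(\phi-\|d\|^2).
\]
Add $(1-\eta)/r$ times \eqref{Ehat} and use $h=\|d\|^2+E/r$. This gives
\begin{equation}\label{master}
P_{k+1}\le P-\Big(\eta-(1-\eta)\frac tr\Big)(h-\phi)-\frac{2L\|w\|^2}r .
\end{equation}
Since $t\le N/L$, we have $t/r\le1/(44Lt)$. Hence $\eta=t/(r+t)$ is admissible. It removes the middle term of \eqref{master} and proves \eqref{pw}. For a short step, $h-\phi\ge h/4$, and the choice $\eta=1/(22Lt)$ proves \eqref{ps}.

For a safeguard step, $8c\|v\|>h/\|d\|\ge\sqrt h\ge\|d\|$. Thus $\|d\|\le\|v\|/4$ and $\|v\|^2\ge P/(64c^2)$. By Proposition \ref{uprop}(ii),
\[
\widehat E_{k+1}\le E-\frac{\|v\|^2}{2L}+\frac{\|d\|\|v\|}L\le E-\frac{\|v\|^2}{4L}.
\]
The pair $(d,\widehat E_{k+1})\in\mathcal C_{k+1}$ now yields \eqref{pg}.
\end{proof}

Lemma \ref{term} allows a logarithmic number of trials in each search. The next two lemmas remove this logarithm from the total cost. The first says that a search cannot have been long if descent afterwards continues close to the same line.

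\begin{lemma}\label{geom}
In the notation of the stepsize strategy, suppose that a short step leads to $y=x+td+w$. Let $M\ge1$, and suppose that a point $z=x+(t+t')d+w'$ satisfies $F(z)\preceq F(y)$, where
\[
t,t'\ge\tau/M,\qquad L\|w\|^2\le M\tau h,\qquad L\|w'\|^2\le M\tau h .
\]
Then the last bracket of the search has length $\ell\ge\tau/(CM^6)$.
\end{lemma}

\begin{proof}
The last bracket $[t_-,t_+]$ has midpoint $t$. We may assume that $\ell\le\tau/(5M^2)$. Then $\ell\le t/5$, $\ell\le t'$ and $t_->0$. Let $f=F_{\lambda(t_+)}$, and let $D,Q,a$ be the corresponding functions. Put
\[
H=\tau h,\quad G=\frac{\|\nabla f(x)+d\|^2}{26L},\quad W=H+Q(t_+)+G,\quad S=\max\{0,\ip{\nabla f(x+t_+d)}d\}.
\]
We first bound $W$ and $S$. The inequality $\sigma(t_+)<ht_+/2$ gives
\[
D(t_+)\le\tfrac12H+\tfrac12Q(t_+)-G .
\]
Hence $D(t_+)\le W$ and $D(t_+/2)=\frac12(D(t_+)+Q(t_+))\le W$. By convexity,
\begin{equation}\label{WS}
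\tau S\ge2\big(f(x+t_+d)-f(x+t_+d/2)\big)=Q(t_+)-D(t_+)\ge\tfrac12W-H .
\end{equation}

The function $D$ is concave, so $Q$ is nondecreasing. Also $\|d\|^2\le h\le LH$. Thus, by \eqref{change}, the norm of $\nabla f$ at $x+td$ and at $x+t_+d$ is at most
\[
\sqrt{LH}+\sqrt{26LG}+2\sqrt{LQ(t_+)}\le6\sqrt{LW}.
\]
Suppose that $S>0$. Proposition \ref{smooth} and the concavity of $D$ give
\begin{align*}
f(z)&\ge f(x+t_+d)+(t'-\ell/2)S-6\sqrt{MHW},\\
f(y)&\le f(x+td)+6\sqrt{MHW}+MH/2,\\
f(x+td)-f(x+t_+d)&\le\frac{\ell}{2t_+}D(t_+)\le\frac{M\ell}{2\tau}W .
\end{align*}
Since $f(z)\le f(y)$ and $t'-\ell/2\ge\tau/(2M)$, it follows that
\[
\tau S\le\frac{M^2\ell}\tau W+26M^2\sqrt{HW}\le\frac W5+26M^2\sqrt{HW}.
\]
This also holds when $S=0$. Combining it with \eqref{WS} and $H\le\sqrt{HW}$, we obtain $\frac35W\le54M^2\sqrt{HW}$. Therefore
\begin{equation}\label{Wb}
W\le CM^4H,\qquad\tau S\le CM^4H .
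\end{equation}

Now compare the two ends of the bracket. On the one hand,
\[
\sigma(t_-)-\sigma(t_+)>\tfrac34ht_--\tfrac12ht_+=\tfrac14ht-\tfrac58h\ell\ge\tfrac18ht\ge\frac H{8M}.
\]
On the other hand, \eqref{sigma}, the concavity of $D$ and \eqref{Wb} give
\begin{align*}
\sigma(t_-)-\sigma(t_+)\le a(t_-)-a(t_+)
&=\tfrac32\big(D(t_-)-D(t_+)\big)+\big(D(t_+/2)-D(t_-/2)\big)\\
&\le\tfrac32\ell S+\frac\ell{t_+}D(t_+/2)\le CM^5H\,\frac\ell\tau .
\end{align*}
The two estimates prove the lemma.
\end{proof}

\begin{lemma}\label{stage}
There is an absolute constant $C_0$ such that a stage with memory length $N$ uses at most $C_0T(N)$ evaluations of $F$ and $JF$.
\end{lemma}

\begin{proof}
Let $\bar P$ be the value of $P_k$ at the opening of the stage. Throughout the stage, $\bar P/2<P_k\le\bar P$. By \eqref{ps} and \eqref{pg}, its last iteration is preceded by at most $176N$ short steps and at most $11264c^2N^2$ safeguard steps of the stage. It contains at most $704T(N)+1$ full steps. Hence it has at most $CT(N)$ iterations. Apart from the searches of the short steps, each iteration uses a bounded number of evaluations.

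By Lemma \ref{term}, the last two memory steps of the stage use at most $CN$ trials. Let $k$ be any other short step, and let $k'>k$ be the next memory step. Then $k'+1$ belongs to the stage. Put $h=h_k$, $\tau=N/L$, $r=44N\tau$ and
\[
A=A_k=(k'-k)+N\,\frac{P_k-P_{k'+1}}{P_k}\ \ge1 .
\]
For $k\le j\le k'$ we have $h/4\le h_j\le2h$ and $P_j-P_{j+1}\le Ah/N$. So \eqref{ps}, \eqref{pw} and \eqref{pg} give
\begin{gather*}
t_j\ge\frac\tau{704A}\quad\text{and}\quad L\|w^j\|^2\le22A\tau h\qquad(j=k,k'),\\
L\|x^{j+1}-x^j\|^2\le176A\tau h\qquad(k<j<k').
\end{gather*}
For $k\le j<k'$, apply \eqref{sc} at iteration $j+1$ to the pair $(d^j,\widehat E_{j+1})$. Since $\widehat E_{j+1}\le E_j+\tau h_j$,
\[
\tfrac12\|d^{j+1}-d^j\|^2\le P_j-P_{j+1}+\frac{\tau h_j}r\le\frac{2Ah}N,
\qquad\text{so}\qquad L\|t_{k'}(d^{j+1}-d^j)\|^2\le4A\tau h .
\]
We can write $x^{k'+1}=x^k+(t_k+t_{k'})d^k+w'$, where
\[
w'=w^k+w^{k'}+\sum_{k<j<k'}(x^{j+1}-x^j)+\sum_{k\le j<k'}t_{k'}(d^{j+1}-d^j).
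\]
This sum has at most $3A$ terms, so $L\|w'\|^2\le1584A^3\tau h$. Moreover, $F(x^{k'+1})\preceq F(x^{k+1})$. Lemma \ref{geom} therefore applies with $z=x^{k'+1}$ and $M=1584A^3$. It shows that iteration $k$ uses $2+\log_2(\tau/\ell)\le CA_k$ trials.

Finally, sum over these $k$. The differences $k'-k$ add up to at most $CT(N)$. Each decrement $P_j-P_{j+1}$ within the stage occurs in at most two of the numbers $A_k$, and $P_k>\bar P/2$. Hence $\sum_kA_k\le CT(N)+2N$.
\end{proof}

\begin{theorem}\label{global}
Suppose that {\rm(A1)} and {\rm(A2)} hold and that the CMG algorithm generates an infinite sequence $\{x^k\}$. Then $\sum_{j\ge k}\|v(x^j)\|^2\le181Lu(x^k)$ for all $k$, and every accumulation point is Pareto critical and weakly Pareto optimal.
\end{theorem}

\begin{proof}
By \eqref{strong} and Proposition \ref{uprop}(i), $\|v(x^j)\|^2\le181L(u(x^j)-u(x^{j+1}))$, and $u(x^0)$ is finite by (A2). Summing proves the inequality, so $v(x^j)\to0$. The map $v$ is continuous, and Pareto critical points of a convex problem are weakly Pareto optimal.
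\end{proof}

\section{Convergence rate}

Let $\nu_k$ be the number of evaluations of $F$ and $JF$ in iterations $0,\dots,k-1$. Since $\nu_k\ge k$, the bounds below also hold with $k$ in place of $\nu_k$. Define
\[
\Phi(X)=\sqrt X+(cX)^{2/3}.
\]
We use the following elementary facts:
\begin{equation}\label{elem}
\begin{gathered}
2T(N)\le T(2N)\le4T(N),\qquad \Phi(\theta X)\le\sqrt\theta\,\Phi(X)\quad(0\le\theta\le1),\\
NT(N)\le X\ \Longrightarrow\ T(N)\le\Phi(X).
\end{gathered}
\end{equation}
The last one holds because $N^2\le X$ and $c^2N^2=c^{2/3}(c^2N^3)^{2/3}\le(cX)^{2/3}$.

A completed stage is called \emph{doubling} if $N$ is doubled at its end, and \emph{halving} otherwise. After a halving stage, the next stage opens with at most half of the previous opening value of $P_k$. The following lemma will show that the memory length does not grow more than it should.

\begin{lemma}\label{double}
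Let $z$ attain the supremum in \eqref{merit} for $x=x^k$. Then
\begin{equation}\label{uP}
u(x^k)\le\sqrt{2P_k}\,\|z-x^k\|+r_kP_k .
\end{equation}
If iteration $k$ opens a doubling stage, then
\begin{equation}\label{dbl}
\frac{88N_kT(N_k)}L\,P_k\le u(x^k)\le2\sqrt{2P_k}\,\|z-x^k\| .
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{uP} follows from \eqref{cert}, since $\|d^k\|^2\le2P_k$ and $E_k\le r_kP_k$. A doubling stage contains at least $704T(N_k)$ full steps. By Theorem \ref{descent}, each of them decreases $u$ by at least $N_kP_k/(8L)$. This gives the left inequality in \eqref{dbl}. It implies $r_kP_k\le u(x^k)/2$, and then \eqref{uP} gives the right inequality.
\end{proof}

\begin{theorem}\label{convex}
Suppose that {\rm(A1)} and {\rm(A2)} hold, and let $\{x^k\}$ be generated by the CMG algorithm with $c\in[0,1/32]$. There is an absolute constant $C$ such that
\[
u(x^k)\le CLR^2\Big(\frac1{\nu_k^2}+\frac c{\nu_k^{3/2}}\Big)\qquad\text{for all }k\ge1 .
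\]
\end{theorem}

\begin{proof}
We may assume that $v(x^k)\ne0$. Put $X_j=2LR/\sqrt{P_j}$. This sequence is nondecreasing. We claim that
\begin{equation}\label{inv}
N_jT(N_j)\le X_j\qquad\text{for all }j\le k .
\end{equation}
For $j=0$, \eqref{dk} and Proposition \ref{uprop}(iii) give $X_0\ge\sqrt2>T(1)$. If $j$ opens a doubling stage, then \eqref{dbl} gives $N_jT(N_j)\le X_j/60$. Doubling multiplies $NT(N)$ by at most $8$, so \eqref{inv} follows by induction. By \eqref{uP} and \eqref{inv},
\begin{equation}\label{uX}
u(x^k)\le(\sqrt2+88)R\sqrt{P_k}\le180LR^2/X_k .
\end{equation}

We now count the evaluations by means of Lemma \ref{stage}, \eqref{elem} and \eqref{inv}. The stage containing $k$ costs at most $C_0T(N_k)\le C_0\Phi(X_k)$. The earlier doubling stages have memory lengths $N_k/2,N_k/4,\dots$, so together they also cost at most $C_0T(N_k)$. Number the earlier halving stages backwards by $i=1,2,\dots$. If the $i$th one opens at iteration $j$, then $P_j\ge2^iP_k$. It therefore costs at most $C_0\Phi(X_j)\le2^{-i/4}C_0\Phi(X_k)$. Since $\sum_{i\ge1}2^{-i/4}<6$, we conclude that
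\[
\nu_k\le8C_0\Phi(X_k).
\]
Hence $\nu_k\le16C_0\sqrt{X_k}$ or $\nu_k\le16C_0(cX_k)^{2/3}$. In either case $1/X_k\le C(\nu_k^{-2}+c\nu_k^{-3/2})$, and \eqref{uX} completes the proof.
\end{proof}

The same algorithm converges at an accelerated linear rate on strongly convex problems, although it does not use $\mu$.

\begin{theorem}\label{sconvex}
Suppose that {\rm(A1)} and {\rm(A3)} hold, and let $\{x^k\}$ be generated by the CMG algorithm with $c\in[0,1/32]$. There is an absolute constant $C$ such that
\[
u(x^k)\le Cu(x^0)\exp\Big(-\frac{\nu_k}{C(\sqrt\kappa+(c\kappa)^{2/3})}\Big)\qquad\text{for all }k\ge1 .
\]
Moreover, the sequence stops at or converges to a Pareto optimal point $\bar x$, and $\|x^k-\bar x\|^2\le8u(x^k)/\mu$.
\end{theorem}

\begin{proof}
For the first claim we may assume that $v(x^k)\ne0$. If $j$ opens a doubling stage, then \eqref{dbl} and Proposition \ref{uprop}(iv) give $u(x^j)\le16P_j/\mu$, and hence $N_jT(N_j)\le2\kappa/11$. Since $T(1)\le2\kappa$, it follows that $N_jT(N_j)\le2\kappa$ for all $j\le k$. Thus every stage costs at most $B=C_0\Phi(2\kappa)$, and $r_k\le88/\mu$. By \eqref{uP} and Proposition \ref{uprop}(iv),
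\[
u(x^k)\le2\sqrt{P_ku(x^k)/\mu}+r_kP_k\le\tfrac12u(x^k)+90P_k/\mu ,
\]
so $u(x^k)\le180P_k/\mu$.

Assumption (A2) holds with $R^2=2u(x^0)/\mu$, so we may use $X_j$ and \eqref{inv}. The stage containing $k$ and the earlier doubling stages cost at most $2B$ in total. The earlier halving stages that open with $X_j\le2\kappa$ cost at most $B\sum_{i\ge0}2^{-i/4}\le7B$. Let $p$ be the number of the remaining earlier halving stages. They open with $P_j<\mu^2R^2=2\mu u(x^0)$. Therefore
\[
\nu_k\le(9+p)B\qquad\text{and}\qquad u(x^k)\le360\cdot2^{-p}u(x^0),
\]
where the second inequality is trivial for $p=0$. Since $\Phi(2\kappa)\le2\Phi(\kappa)$, the rate follows.

For $j>k$, let $z=(x^k+x^j)/2$. Since $F(x^j)\preceq F(x^k)$, strong convexity gives $F_i(x^k)-F_i(z)\ge\frac\mu8\|x^k-x^j\|^2$ for all $i$. So $\|x^k-x^j\|^2\le8u(x^k)/\mu$, and the sequence is finite or Cauchy. Its last point or limit $\bar x$ is weakly Pareto optimal, by Step 1 or by Theorem \ref{global}. By strict convexity, it is Pareto optimal.
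\end{proof}

\begin{remark}
For $m=1$ and unrestricted dimension, every deterministic first-order method needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ evaluations in the worst case to reduce $u$ by a factor $\varepsilon$, when $\kappa$ is large and $\varepsilon$ is sufficiently small \cite{NY}; see also \cite[Section 2.1]{Nes}. Taking identical objectives extends this bound to every $m$, and nondegenerate examples for span methods are given in \cite{Sam}. Thus Theorem \ref{sconvex} has the optimal order whenever $c\le\kappa^{-1/4}$. For $c=0$, so does Theorem \ref{convex}. Indeed, by Proposition \ref{uprop}(iv), a uniform bound $o(LR^2/\nu^2)$ would halve $u$ within $o(\sqrt\kappa)$ evaluations under (A3), and restarting would contradict the lower bound.
\end{remark}

\begin{remark}
The proof of Theorem \ref{sconvex} shows that the memory length always satisfies $N_k^2+c^2N_k^3\le2\kappa$. Hence a memory of order $\kappa^{1/2}$ suffices without safeguards, and the method uses a memory of order at most $\kappa^{1/3}$ when $c>0$ is fixed.
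\end{remark}

\section{Conclusions}

For smooth convex MOPs with a known Lipschitz constant, a memory gradient method can decrease every objective at every step, evaluate derivatives only at its iterates, and still attain the optimal order of first-order complexity. The number of evaluations does not depend on the number of objectives. Under a fixed angle condition and Armijo rule with constant $c\le1/32$, the same method improves the steepest descent bounds $1/k$ and $\kappa$ to $1/k^{3/2}$ and $\kappa^{2/3}$.

Several limitations should be noted. We count evaluations of the vector $F$ and of its Jacobian; the cost of one evaluation and of the quadratic subproblems does grow with $m$. The absolute constants are large, and we report no numerical experiments. We do not prove that the terms containing $c$ in \eqref{rates} are optimal. Finally, the results concern convex problems and a method that reweights the gradients and corrects its steps. They do not assert that the direction \eqref{mmg} itself is accelerated.

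\end{document}
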